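\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}

\title{Classical-Quantum Channels with a Jammer Who Knows the Input:\\
A Short Proof of the Correlation Assisted Capacity Formula}
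\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an arbitrarily varying classical-quantum channel with finite input and state alphabets and a finite-dimensional output, whose jammer sees the whole codeword. Boche, Cai and Cai found a single letter formula for its capacity when sender and receiver observe the two halves of a finite memoryless source with positive mutual information. We give a short, self-contained proof of this formula that invokes no other coding theorem. The sender transmits a fixed codeword together with a short hash of the message, and the source hides the hash from the jammer.

The proof covers average and maximal error, and a small modification makes logarithmically many source samples suffice. As an application we recover the randomness assisted capacity formula, on which the original proof depends.
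\end{abstract}

\section{Introduction}

A channel under attack can be modeled by letting a jammer choose its state at every use. This is the arbitrarily varying channel (AVC) of Blackwell, Breiman and Thomasian \cite{BBT}. Its version with classical inputs and quantum outputs (AVCQC) was studied by Ahlswede and Blinovsky \cite{AB}.

What can be sent over such a channel depends on what its users share. Common randomness can raise the capacity from zero to a positive value \cite{Ahl}. If the jammer does not see the codeword, any pair of dependent memoryless sources serves equally well. This is due to Ahlswede and Cai \cite{AC} for classical channels and to Boche and N\"otzel \cite{BN} for quantum channels.

A jammer who sees the codeword is harder to defeat, since the codeword may betray the shared resource. For classical channels, Sarwate and Gastpar \cite{SG} determined the randomness assisted capacity by combining list codes with an authentication scheme of Langberg \cite{Lan}. Boche, Cai and Cai extended the formula to AVCQCs by other methods \cite{BCC1}. They then proved that correlation can replace common randomness in this setting too \cite[Theorem 1]{BCC2}.

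The present paper gives a simpler proof of that last theorem. The proof in \cite{BCC2}, the only one we know, labels source strings by Hamming weight to construct two encoding maps. It derives a binary classical AVC from these maps and sends a key over it by a theorem of Ahlswede and Wolfowitz \cite{AW}. The message itself is then carried by the random codes of \cite{BCC1}, whose construction is the main work of that separate paper.

Our proof replaces both stages. The first becomes a repetition code. The second becomes a single deterministic codebook, so there is no family of random codes and no need to estimate what a codeword reveals about the choice of code. The direct part uses only a separating hyperplane, type counting, elementary probability, and the bound on the number of roots of a polynomial. Several of the ideas come from earlier work, and Section \ref{sec:concepts} says which.

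As applications we obtain the capacity formula of \cite{BCC1} and the correlation assisted formula for classical channels.

\section{Definitions and Communication Models}

\subsection{Basic Notations}

All alphabets are finite, $\cH$ is a Hilbert space of dimension $d<\infty$, and logarithms are binary. We write $\id$ for the identity operator and $\|\cdot\|_\infty$ for the operator norm. For a Hermitian operator $A$, the symbol $\{A\ge\lambda\}$ denotes the projector onto the eigenspaces with eigenvalue at least $\lambda$, and $\{A\le\lambda\}$ is defined likewise.

Let $S(\tau)=-\tr\tau\log\tau$. For density operators $\rho(x)$, $x\in\cX$, and a distribution $P$ on $\cX$, put
\[
S(\rho|P)=\sum_xP(x)S(\rho(x)),\qquad
\chi(P,\rho)=S\Bigl(\sum_xP(x)\rho(x)\Bigr)-S(\rho|P).
\]
For $\bx\in\cX^n$ let $\rho^{\otimes n}(\bx)=\bigotimes_i\rho(x_i)$.

The type of a word is its empirical distribution. We use two counting facts \cite[Chapter 2]{CK}. Words of length $n$ over an alphabet $\mathcal A$ have at most $(n+1)^{|\mathcal A|}$ types. If $\cT\subset\cX^n$ is the set of all words of a type $P$, then
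\begin{equation}\label{eq:types}
1/|\cT|\le(n+1)^{|\cX|}P^n(\bx)\qquad(\bx\in\cT).
\end{equation}

For a density operator $\omega$, let $\|A\|_\omega=(\tr A\omega A^*)^{1/2}$, the Hilbert--Schmidt norm of $A\sqrt\omega$. Thus $\|\id\|_\omega=1$ and $\|BA\|_\omega\le\|B\|_\infty\|A\|_\omega$. Any projectors $\Pi_1,\dots,\Pi_k$ satisfy Sen's inequality \cite[Lemmas 2 and 3]{Sen}:
\begin{equation}\label{eq:sen1}
\|\id-\Pi_k\cdots\Pi_1\|_\omega^2\le\sum_i\tr\omega(\id-\Pi_i).
\end{equation}
This follows by induction from Pythagoras' theorem, because the two terms on the right of $\id-\Pi A=(\id-\Pi)+\Pi(\id-A)$ have orthogonal ranges. Since $1-z^2\le2(1-z)$, the triangle inequality then gives
\begin{equation}\label{eq:sen2}
1-\|\Pi_k\cdots\Pi_1\|_\omega^2\le2\Bigl(\sum_i\tr\omega(\id-\Pi_i)\Bigr)^{1/2}.
\end{equation}
If the measurements $\{\Pi_i,\id-\Pi_i\}$ are applied to $\omega$ in turn, the left side is the probability that at least one of them gives its second outcome.

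\subsection{Communication Scenario}

\begin{definition}
An AVCQC is a family $\cW=\{\rho(x,s):x\in\cX,\ s\in\cS\}$ of density operators on $\cH$. The input $\bx\in\cX^n$ and the state sequence $\bs\in\cS^n$ produce the output $\rho^{\otimes n}(\bx,\bs)=\bigotimes_i\rho(x_i,s_i)$. A strategy of the \emph{informed jammer} is any map $\bs(\cdot):\cX^n\to\cS^n$.
\end{definition}

For a conditional distribution $Q$ from $\cX$ to $\cS$, let $\rho_Q(x)=\sum_sQ(s|x)\rho(x,s)$. The quantity of interest is
\[
\chi^*=\max_P\min_Q\chi(P,\rho_Q).
\]

\subsection{Code Concepts and Resources}

A \emph{correlated source} produces independent copies of a pair $(V',V)$ of random variables, independently of the message. The sender observes the copies of $V'$ and the receiver those of $V$. The jammer observes neither.

\begin{definition}
A code of length $n$ with $l$ source samples and message set $\cJ$ consists of a map $u_{v'^l}:\cJ\to\cX^n$ for each $v'^l$ and a measurement (POVM) $\{D_j^{(v^l)}\}_{j\in\cJ}$ on $\cH^{\otimes n}$ for each $v^l$. Put
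\[
e(j,\bs(\cdot))=1-\Ex\,\tr\Bigl[\rho^{\otimes n}\bigl(u_{V'^l}(j),\bs(u_{V'^l}(j))\bigr)D_j^{(V^l)}\Bigr].
\]
The \emph{average error} of the code is $\max_{\bs(\cdot)}|\cJ|^{-1}\sum_je(j,\bs(\cdot))$. Its \emph{maximal error} is $\max_j\max_{\bs(\cdot)}e(j,\bs(\cdot))$.
\end{definition}

The encoder has no randomness other than $V'^l$. Under the maximal error criterion the jammer in effect knows the message as well as the codeword.

\begin{definition}\label{def:cap}
A rate $R\ge0$ is achievable if, for all $\epsilon,\delta>0$ and all large $n$, some code of length $n$ with $n$ source samples has $\frac1n\log|\cJ|>R-\delta$ and average error below $\epsilon$. The supremum of these rates is the correlation assisted capacity $C(\cW;corr(V',V))$.
\end{definition}

If $I(V';V)>0$, there are letters $v',v$ for which the events $\{V'=v'\}$ and $\{V=v\}$ are dependent. The users may replace their observations by the indicators of these events. In constructing codes we therefore assume that $V'$ and $V$ are dependent bits. In particular, $V'$ takes both values with positive probability.

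\section{Main Results and Proofs}

\subsection{Tools for the Direct Part}

\subsubsection{Proof Concepts}\label{sec:concepts}

The code has two parts. The long part is a fixed word for each message, and each word comes with a projective test. Whatever the jammer does, the test of the transmitted word accepts with high probability, while the acceptance probabilities of all the tests add up to $O(n)$. The short part, or pre-code, carries a random hash function and the hash of the message, and reveals neither to the jammer. The receiver runs only the tests of messages with the right hash. This cuts the total acceptance probability of the wrong messages from $O(n)$ to $O(1/n)$.

Hashing is a known way to single out a message from a decoded list \cite{Gur,Lan,SG}, also for quantum error correcting codes \cite{LS}. The obstacle to using it here, noted in \cite{BCC2}, was the lack of a list decoder for AVCQCs. We avoid the obstacle by reading the hash first, so that no list ever has to be measured.

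The pre-code keeps three ideas of \cite{BCC2}: separation by a hyperplane, which goes back to Kiefer and Wolfowitz \cite{KW}; inversion of the transition matrix of the source; and equal input distributions for the two values of a bit. We obtain the last property by letting the bit select one of two independent source blocks, in the manner of position-based coding (see \cite{AJW}).

Each test is obtained by thresholding a sum of tests, as in the quantum OR bound of Harrow, Lin and Montanaro \cite{HLM}; see also \cite{AJW}. This is an elementary substitute for the universal tests based on Schur--Weyl duality \cite{Hay,DWH,WMT}. The words are selected by a standard exponential moment argument, much like the ground set from which the codebooks of \cite{BCC1} are drawn.

\subsubsection{A Pre-code Hidden from the Jammer}

In this subsection we assume $I(V';V)>0$ and $\chi^*>0$. Fix an integer $r$ and any surjection $g:\{0,1\}^r\to\cX$. From $r$ source samples the sender forms $U=g(V'^r)$, and the receiver holds $Y=V^r$. The distribution $\pi$ of $U$ is positive on all of $\cX$.

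\begin{lemma}\label{lem:obs}
There are Hermitian operators $M(y)$ on $\cH$, $y\in\{0,1\}^r$, such that
\[
\Ex\,M(Y)=0\qquad\text{and}\qquad
\tr\bigl(\rho(x,s)\,\Ex[M(Y)\mid U=x]\bigr)\ge1\quad\text{for all }x,s.
\]
\end{lemma}

\begin{proof}
Consider the real vector space of tuples $(\tau_x)_{x\in\cX}$ of Hermitian operators. Since $\chi^*>0$, the compact convex set of all tuples $(\rho_Q(x))_x$ is disjoint from the subspace of constant tuples. Hence some linear functional vanishes on the subspace and is positive on the set. Write it as $(\tau_x)_x\mapsto\sum_x\pi(x)\tr\tau_xA_x$ with $A_x$ Hermitian, and put $\lambda_x=\min_s\tr\rho(x,s)A_x$. Then $\sum_x\pi(x)A_x=0$ and $\sum_x\pi(x)\lambda_x>0$. Rescale so that the second sum is $1$, and replace $A_x$ by $A_x+(1-\lambda_x)\id$. Now
\begin{equation}\label{eq:A}
\Ex\,A_U=0,\qquad\tr\rho(x,s)A_x\ge1\quad\text{for all }x,s.
\end{equation}

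It remains to estimate $A_U$ from $Y$ without bias. The numbers $\alpha_a=\Pr\{V=1\mid V'=a\}$, $a\in\{0,1\}$, are distinct. The functions $f_1(v)=(v-\alpha_0)/(\alpha_1-\alpha_0)$ and $f_0=1-f_1$ satisfy $\Ex[f_a(V)\mid V']=\mathbf 1_{\{V'=a\}}$. As the samples are independent,
\[
M(y)=\sum_{a\in\{0,1\}^r}f_{a_1}(y_1)\cdots f_{a_r}(y_r)\,A_{g(a)}
\]
satisfies $\Ex[M(Y)\mid V'^r]=A_U$. The lemma follows from \eqref{eq:A}.
\end{proof}

\begin{lemma}\label{lem:pre}
There is a constant $c$ such that, for all $t,m\ge1$, strings $b\in\{0,1\}^t$ can be sent with $tm$ channel uses and $2rtm$ source samples by a code with the following properties.
\begin{enumerate}
\item[(a)] The channel input $\bU$ has distribution $\pi^{tm}$ for every $b$.
\item[(b)] Fix $b$, a word $\bu$ and a state sequence. Conditioned on $\bU=\bu$, the errors in the $t$ bits are independent, and each has probability at most $c/m$.
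\end{enumerate}
\end{lemma}

\begin{proof}
Give each channel use two fresh independent copies $(U_0,Y_0)$ and $(U_1,Y_1)$ of $(U,Y)$. To send the bit $\beta$, the sender inputs $U_\beta$. The receiver always measures the observable $M(Y_1)$. Each bit of $b$ is sent $m$ times, and it is decoded as $1$ exactly when the average of the $m$ outcomes exceeds $1/2$. Property (a) is immediate.

The event $\bU=\bu$ imposes a separate condition on the samples of each channel use, and the output is a product state. So the outcomes are conditionally independent. Consider a use with input $x$ and state $s$. If $\beta=1$, the condition is $U_1=x$, and by Lemma \ref{lem:obs} the outcome has mean at least $1$. If $\beta=0$, the condition $U_0=x$ is independent of $Y_1$, and the mean is $0$. All outcomes are bounded in modulus by $\mu=\max_y\|M(y)\|_\infty$. Chebyshev's inequality gives (b) with $c=4\mu^2$.
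\end{proof}

\subsubsection{One Codebook for All State Sequences}

The next two lemmas do not involve the source.

\begin{lemma}\label{lem:test}
Let $0<R<\chi^*$ and $\epsilon>0$. For all large $n$ there are a nonempty set $\cT\subset\cX^n$ and projectors $T_\bx$ on $\cH^{\otimes n}$, $\bx\in\cT$, such that
\begin{gather}
\tr\rho^{\otimes n}(\bx,\bs)(\id-T_\bx)\le\epsilon\quad\text{for all }\bx\in\cT,\ \bs\in\cS^n,\label{eq:accept}\\
\frac1{|\cT|}\sum_{\bx\in\cT}T_\bx\le2^{-nR}\,\id.\label{eq:small}
\end{gather}
\end{lemma}

\begin{proof}
Put $\delta=(\chi^*-R)/4$. By uniform continuity of $\chi$, for large $n$ there is a type $P$ of length $n$ with $\chi(P,\rho_Q)\ge R+3\delta$ for all $Q$. Let $\cT$ be the set of words of type $P$. The joint type of a pair in $\cT\times\cS^n$ has the form $P(x)Q(s|x)$. Choose one such $Q$ for each joint type. This gives a set $\cQ$ with $|\cQ|\le(n+1)^{|\cX||\cS|}$. With $\sigma_Q=\sum_xP(x)\rho_Q(x)$, define
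\begin{align*}
E_{\bx,Q}&=\bigl\{\rho_Q^{\otimes n}(\bx)\ge2^{-n(S(\rho_Q|P)+\delta)}\bigr\},&
F_Q&=\bigl\{\sigma_Q^{\otimes n}\le2^{-n(S(\sigma_Q)-\delta)}\bigr\},\\
G_\bx&=\sum_{Q\in\cQ}F_QE_{\bx,Q}F_Q,&
T_\bx&=\{G_\bx\ge1/n\}.
\end{align*}

\emph{Proof of \eqref{eq:small}.} We have $E_{\bx,Q}\le2^{n(S(\rho_Q|P)+\delta)}\rho_Q^{\otimes n}(\bx)$. By \eqref{eq:types}, the average of $\rho_Q^{\otimes n}(\bx)$ over $\cT$ is at most $(n+1)^{|\cX|}\sigma_Q^{\otimes n}$. Also $F_Q\sigma_Q^{\otimes n}F_Q\le2^{-n(S(\sigma_Q)-\delta)}\id$. Since $T_\bx\le nG_\bx$, these bounds give
\[
\frac1{|\cT|}\sum_{\bx\in\cT}T_\bx
\le n(n+1)^{|\cX|}\sum_{Q\in\cQ}2^{-n(\chi(P,\rho_Q)-2\delta)}\,\id
\le n(n+1)^{|\cX|}|\cQ|\,2^{-n(R+\delta)}\,\id.
\]
For large $n$ this is at most $2^{-nR}\id$.

\emph{Proof of \eqref{eq:accept}.} Let $\omega=\rho^{\otimes n}(\bx,\bs)$, let $Q\in\cQ$ correspond to the joint type of $(\bx,\bs)$, and abbreviate $E=E_{\bx,Q}$, $F=F_Q$, $T=T_\bx$. We first show that
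\begin{equation}\label{eq:cheb}
\tr\omega(\id-E)\le\frac{2d}{n\delta^2},\qquad
\tr\omega(\id-F)\le\frac{2d}{n\delta^2}.
\end{equation}
Take $\tau_i=\rho_Q(x_i)$ for the first bound and $\tau_i=\sigma_Q$ for the second. The states $\rho(x_i,s_i)$ average to $\rho_Q(x)$ over the positions where $x_i=x$, and to $\sigma_Q$ over all positions. So in both cases, for every real function $\varphi$,
\begin{equation}\label{eq:moments}
\sum_i\tr\rho(x_i,s_i)\varphi(\tau_i)=\sum_i\tr\tau_i\varphi(\tau_i).
\end{equation}
Measure the observable $\tau_i$ on the $i$th factor of $\omega$, and let $Z_i$ be minus the logarithm of the outcome. The $Z_i$ are independent. By \eqref{eq:moments} with $\varphi=\mathbf 1_{\{0\}}$, they are almost surely finite. By \eqref{eq:moments} with $\varphi=-\log$ and $\varphi=\log^2$, both set to $0$ at $0$,
\[
\sum_i\Ex Z_i=\sum_iS(\tau_i),\qquad
\sum_i\Ex Z_i^2=\sum_i\tr\tau_i\log^2\tau_i\le2dn,
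\]
where we used $z\log^2z\le2$ on $[0,1]$. In each case the left side of \eqref{eq:cheb} is at most the probability that $\sum_iZ_i$ differs from its mean by more than $n\delta$. Chebyshev's inequality proves \eqref{eq:cheb}.

Next, $FEF\le G_\bx$ implies
\[
\|(\id-T)FE\|_\infty^2=\|(\id-T)FEF(\id-T)\|_\infty
\le\|(\id-T)G_\bx(\id-T)\|_\infty\le1/n.
\]
Write $\id-T=(\id-T)(\id-FE)+(\id-T)FE$. By \eqref{eq:sen1} and \eqref{eq:cheb},
\[
\bigl(\tr\omega(\id-T)\bigr)^{1/2}=\|\id-T\|_\omega
\le\|\id-FE\|_\omega+\frac1{\sqrt n}
\le\frac{2\sqrt d/\delta+1}{\sqrt n}.
\]
This tends to zero uniformly in $\bx$ and $\bs$.
\end{proof}

\begin{lemma}\label{lem:book}
In the setting of Lemma \ref{lem:test}, let $\cJ$ be a set with $|\cJ|\le2^{nR}$. There are words $\bx_j\in\cT$, $j\in\cJ$, not necessarily distinct, such that
\begin{equation}\label{eq:list}
\sum_{j\in\cJ}\tr\rho^{\otimes n}(\bx,\bs)T_{\bx_j}\le n\log(|\cX||\cS|)+2
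\quad\text{for all }\bx\in\cX^n,\ \bs\in\cS^n.
\end{equation}
\end{lemma}

\begin{proof}
Draw the words independently and uniformly from $\cT$, and call the sum $\Sigma(\bx,\bs)$. Its terms are independent, lie in $[0,1]$, and have mean at most $2^{-nR}$ by \eqref{eq:small}. Since $2^z\le1+z$ on $[0,1]$,
\[
\Ex\,2^{\Sigma(\bx,\bs)}\le(1+2^{-nR})^{|\cJ|}<4.
\]
Hence some choice of words has $\sum_{\bx,\bs}2^{\Sigma(\bx,\bs)}\le4(|\cX||\cS|)^n$, which implies \eqref{eq:list}.
\end{proof}

\subsection{Correlation Assisted Capacity Formula}

\begin{theorem}[{\cite[Theorem 1]{BCC2}}]\label{thm:main}
Let $\cW$ be an AVCQC with finite $\cX$ and $\cS$ and finite-dimensional output. Let $(V',V)$ be a correlated source on finite alphabets with $I(V';V)>0$. Then, against an informed jammer,
\[
C(\cW;corr(V',V))=\max_P\min_Q\chi(P,\rho_Q).
\]
\end{theorem}

We prove the direct part for maximal error and the converse for average error, so the formula holds under both criteria.

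\begin{proof}
Rate $0$ is always achievable. For the direct part, let $0<R<\chi^*$ and $\epsilon>0$, and let $n$ be large.

\medskip\noindent\textbf{The hash.}
Put $p=\max_a\Pr\{V'=a\}<1$ and
\[
\ell=\Bigl\lceil\frac{3\log n}{\log(1/p)}\Bigr\rceil,\qquad
n_1=n-2\ell^3,\qquad N=\lfloor n_1R\rfloor,\qquad\cJ=\{0,1\}^N.
\]
The sender reads the first $\ell$ copies of $V'$ as an element $K$ of the field $\mathbb F_{2^\ell}$. Every value of $K$ has probability at most $p^\ell\le n^{-3}$. For $k\in\mathbb F_{2^\ell}$ and $j\in\cJ$ let $h_k(j)=\sum_{i=1}^Nj_ik^i$. A nonzero polynomial of degree at most $N$ has at most $N$ roots, so
\begin{equation}\label{eq:hash}
\Pr\{h_K(j')=h_K(j)\}\le Nn^{-3}\qquad(j'\ne j).
\end{equation}

\medskip\noindent\textbf{The two-part code.}
Take words $\bx_j$ and tests $T_{\bx_j}$ of length $n_1$ from Lemmas \ref{lem:test} and \ref{lem:book}, and let $L=n_1\log(|\cX||\cS|)+2$. To transmit $j$, the sender first sends the tag $(K,h_K(j))$ by the pre-code of Lemma \ref{lem:pre}, with $t=2\ell$, $m=\ell^2$ and fresh source samples. The word $\bx_j$ follows. This takes $n$ channel uses and $\ell+4r\ell^3\le n$ source samples, and the rate $N/n$ tends to $R$.

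The receiver decodes the tag as some pair $(\hat k,\hat h)$. He goes through the messages $j'$ with $h_{\hat k}(j')=\hat h$ in a fixed order, applying the measurement $\{T_{\bx_{j'}},\id-T_{\bx_{j'}}\}$ to the last $n_1$ outputs. He declares the first message whose test accepts, or a fixed message if none does.

\medskip\noindent\textbf{The error.}
Fix a message $j$ and a jamming strategy. By Lemma \ref{lem:pre}(a), the input $\bU$ of the pre-code is independent of $K$. Condition on $\bU=\bu$. This fixes the whole codeword $(\bu,\bx_j)$, and with it the whole state sequence. In particular, the last $n_1$ outputs are in a fixed state $\omega=\rho^{\otimes n_1}(\bx_j,\bs)$, while $K$ keeps its original distribution.

Condition also on $K=k$. By Lemma \ref{lem:pre}(b), the tag is decoded wrongly with probability at most $tc/m=2c/\ell$. Decoding it does not affect $\omega$. If the tag is right, the receiver succeeds whenever the candidates before $j$ are rejected and $j$ is accepted. By \eqref{eq:sen2} and \eqref{eq:accept}, this fails with probability at most
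\[
2\Bigl(\epsilon+\sum_{j'\ne j:\ h_k(j')=h_k(j)}\tr\omega T_{\bx_{j'}}\Bigr)^{1/2}.
\]
As $\omega$ does not depend on $k$, \eqref{eq:hash} and \eqref{eq:list} bound the mean of the inner sum over $K$ by $LNn^{-3}$. Using concavity of the square root and then averaging over $\bu$, we obtain
\[
e(j,\bs(\cdot))\le\frac{2c}{\ell}+2\sqrt{\epsilon+LNn^{-3}}.
\]
This holds for every message and every strategy. Since $LN=O(n^2)$, the bound tends to $2\sqrt\epsilon$. As $\epsilon$ was arbitrary, $R$ is achievable.

\medskip\noindent\textbf{The converse.}
The argument is the standard one. Take a code of length $n$ with any number $l$ of source samples and average error at most $\epsilon$. Let $J$ be a uniform message, $X^n$ its codeword, and $P=\frac1n\sum_iP_{X_i}$. Choose $Q$ to minimize $\chi(P,\rho_Q)$. Drawing each value $\bs(\bx)$ from $Q^n(\cdot|\bx)$ gives a mixture of jamming strategies. So the code has average error at most $\epsilon$ on the memoryless channel $\rho_Q$. With $B^n$ denoting the output of that channel,
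\begin{align*}
(1-\epsilon)\log|\cJ|-1&\le I(J;B^nV^l)=I(J;B^n|V^l)\le I(X^n;B^n)\\
&\le\sum_i\chi(P_{X_i},\rho_Q)\le n\chi(P,\rho_Q)\le n\chi^*.
\end{align*}
The first step is Fano's inequality with data processing for the quantum mutual information (see \cite{Wil}). The next two steps hold because $J$ is independent of $V^l$ and because $B^n$ depends on $(J,V^l)$ only through $X^n$. The second line uses subadditivity and concavity of the entropy, and the choice of $Q$. Hence no rate above $\chi^*$ is achievable.
\end{proof}

This code uses $O(\log^3n)$ source samples. Protecting the tag by an error correcting code gives the logarithmic bound of \cite[Corollary 1]{BCC2}.

\begin{corollary}\label{cor:log}
Under the assumptions of Theorem \ref{thm:main}, there is a constant $\gamma$, depending only on $\cW$ and the source, with the following property. If codes of length $n$ may use $l_n$ source samples, where $l_n\ge\gamma\log n$ for all large $n$, then the capacity is $\chi^*$ under both error criteria.
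\end{corollary}

\begin{proof}
The converse above allows any number of samples. In the direct part we change only the transmission of the tag. Put $t=12\ell$, $m=\lceil16c\rceil$ and $n_1=n-tm$. A Hamming ball of radius $t/4$ in $\{0,1\}^t$ has at most $2^{tH_2(1/4)}\le2^{5t/6}$ points, where $H_2$ is the binary entropy. Greedy selection therefore yields $2^{t/6}=2^{2\ell}$ strings at pairwise distance greater than $t/4$. Encode the tag as one of them, send it by Lemma \ref{lem:pre}, and decode to the nearest string.

The input $\bU$ is still independent of $K$. Given $\bU$ and $K$, the number of wrong bits has mean and variance at most $t/16$. By Chebyshev's inequality it exceeds $t/8$ with probability at most $16/t$. So the error analysis applies with $16/t$ in place of $2c/\ell$, and the code uses $(1+24rm)\ell=O(\log n)$ samples.
\end{proof}

\section{Applications}

Since the proof does not rely on \cite{BCC1}, it also gives a derivation of the capacity formula of that paper. In a randomness assisted code, the source is replaced by a uniform key that both users know and the jammer does not.

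\begin{corollary}[\cite{BCC1}]
For $\cW$ as in Theorem \ref{thm:main}, the randomness assisted capacity with an informed jammer is $\chi^*$ under both error criteria. A key with polynomially many values in $n$ suffices.
\end{corollary}

\begin{proof}
Apply Corollary \ref{cor:log} with $V'=V$ a uniform bit. The converse holds with any key in place of $V^l$.
\end{proof}

The strong converse and the sharper key size $O(n^2)$ of \cite{BCC1} are not needed for Theorem \ref{thm:main}, and we do not reprove them.

The same construction covers classical channels.

\begin{corollary}[{\cite[Corollary 2]{BCC2}}]
Let $W(\cdot|x,s)$ be a classical AVC with finite alphabets, and put $W_Q(\cdot|x)=\sum_sQ(s|x)W(\cdot|x,s)$. If $I(V';V)>0$, its correlation assisted capacity with an informed jammer is $\max_P\min_QI(P,W_Q)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to the diagonal states with entries $W(\cdot|x,s)$. Replacing each $A_x$ by its diagonal part preserves \eqref{eq:A}. All measurements in the code are then diagonal, so the decoder is a function of the classical output and the receiver's source samples.
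\end{proof}

\end{document}
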